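\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\I}{\mathcal I}
\newcommand{\Leb}{\mathrm{Leb}}

\title{On the Ordering of Critical Values of the Discrete Cram\'er--von Mises Statistics under Random Censorship}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The log-rank Cram\'er--von Mises statistic of Le\~ao and Ohashi for discrete censored data is not asymptotically distribution-free. We determine the direction and the order of magnitude of the effect of ties on its critical values. Consider two populations with arbitrary censoring laws, or any number of populations with a common one. At every level $\alpha\le e^{-2}\approx0.135$, the critical value of the normalized statistic increases when consecutive jumps of the limiting variance are merged. Consequently the continuous table is liberal for every discrete model, and correcting it for the mean never makes it conservative. Its error is of the exact order of the sum of the squared jumps, and we find the set of all possible critical values. The proof rests on two comparison theorems. First, stochastically ordered weight measures give weakly majorized Karhunen--Lo\`eve spectra of Brownian motion. Second, the upper $\alpha$-quantile of a centered weighted chi-squared series is monotone under weak majorization of the weights, in all dimensions, if and only if $\alpha\le e^{-2}$. The previously known threshold, twice the mean, can correspond to levels exponentially small in the dimension.

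\medskip
\noindent\emph{AMS classification:} Primary 62G10, 60E15; secondary 62N03, 60G15.

\noindent\emph{Keywords:} Cram\'er--von Mises statistics, survival analysis, ties, majorization, Gaussian quadratic forms.
\end{abstract}

\tableofcontents

\section{Introduction}

Lifetimes are often counted in cycles or recorded in whole weeks or months, whereas the tables of nonparametric statistics are computed for continuous laws. One then needs to know on which side the table errs. For the Kolmogorov--Smirnov statistic the answer is classical: the supremum runs over a smaller set, so the continuous table is conservative (Noether~\cite{Noether}). For Cram\'er--von Mises statistics, ties replace an integral by a Riemann sum, and there is no pathwise inequality between the two.

Le\~ao and Ohashi~\cite{LO} introduced a Cram\'er--von Mises test for the homogeneity of $J$ right-censored discrete populations with possibly infinitely many categories. Their statistic sums the squared log-rank process against the jumps of its estimated variance. For $J=2$, after a normalization, its null limit is
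\begin{equation}\label{intro}
\sum_{r\ge1}p_r\,B(p_1+\dots+p_r)^2 ,
\end{equation}
where $B$ is a Brownian motion and $p_r$ is the share of category $r$ in the variance of the log-rank statistic. The sequence $p$ depends on the lifetime law, the censoring laws and the weight. For continuous data the limit is the tabulated variable $\int_0^1B(t)^2dt$; see~\cite{Schumacher,KM}. As in the uncensored theory of Choulakian, Lockhart and Stephens~\cite{CLS}, the dependence on the model is handled in~\cite{LO} by computing eigenvalues case by case.

We ask whether the critical values of~\eqref{intro} are ordered. \emph{Does a coarser sequence $p$ always need a larger critical value, and how far can that value be from the continuous one?} Theorem~\ref{thCVM} answers both questions at all levels $\alpha\le e^{-2}$, and for any number of populations when the censoring law is common. Merging two consecutive terms $p_r,p_{r+1}$ raises the critical value by at least $p_rp_{r+1}$. The excess over the continuous critical value lies between $\frac12\sum p_r^2$ and an explicit multiple of $\sum p_r^2$. Thus ties act here in the direction opposite to the Kolmogorov--Smirnov case. For two samples, the true asymptotic level of the nominal $5\%$ continuous test always exceeds $5\%$ and can reach $19.8\%$.

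The first difficulty is that the covariance operators of two such sums are not ordered, and neither are their individual eigenvalues: merging categories lowers the rank and raises the trace. Theorem~\ref{thSpec} shows that all \emph{partial sums} of the eigenvalues are ordered, for arbitrary stochastically ordered weight measures. Conjugation by a change of sign was used to prove monotonicity of eigenvalue sums by Hundertmark and Simon~\cite{HS}, following Hundertmark, Lieb and Thomas~\cite{HLT}, for kernels of exponential type. We borrow this device, but apply it to a minor of a Volterra factor of the covariance operator.

The second difficulty is to pass from eigenvalues to critical values. Tail comparison of weighted chi-squared sums under majorization goes back to Bock, Diaconis, Huffer and Perlman~\cite{BDHP} and Diaconis and Perlman~\cite{DP}, and the distribution functions may cross more than once (Yu~\cite{Yu}). The best general result we know is that of Bakirov~\cite{Bakirov}, extended to gamma variables and weak majorization by Roosta-Khorasani and Sz\'ekely~\cite{RS}; see also~\cite{SB}. It orders the tails beyond twice the larger mean. A $\chi^2_N$ variable exceeds twice its mean with probability at most $(2/e)^{N/2}$, so this does not reach any fixed level when many weights are comparable, as happens with many populations. Hallman~\cite{Hallman} discusses forms of large effective rank and leaves open where the ordered tail begins. Theorem~\ref{thQuant} locates it on the probability scale, where there is a sharp threshold, $e^{-2}$, that does not depend on the dimension. The reduction to the mode of an auxiliary gamma convolution is taken from~\cite{BDHP,SB,RS}. The new step is a sharp lower bound for the probability of exceeding that mode (Proposition~\ref{propMode}). Its proof uses Kwa\'snicki's theorem on bell-shaped functions~\cite{Kw}.

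Section~\ref{secModel} recalls the statistic and its limit. The comparison theorems are stated in Section~\ref{secComp} and their consequences for the test in Section~\ref{secCVM}. Section~\ref{secNum} treats the two-sample test at the $5\%$ level. The proofs occupy Sections~\ref{secP1}--\ref{secP4}, and three lemmas on gamma convolutions are proved in the Appendix.

\section{The Discrete Model and Its Variance Profile}\label{secModel}

For $q=1,\dots,J$, let the lifetime $W^q$ and the censoring time $C^q$ be independent with values in the positive integers. Assume that $X^q=W^q\wedge C^q$ is integrable, and put $\theta^q(\ell)=\PP[X^q\ge\ell]$. We observe independent censored samples of sizes $n_q$, where $n=\sum n_q\to\infty$ and $n_q/n\to b_q>0$. Throughout we work under the hypothesis $H_0$ that the $W^q$ have a common hazard function $h$.

Let $V_q(\ell)$ and $D_q(\ell)$ be the number at risk and the number of events in sample $q$ at category $\ell$. Put $V=\sum V_q$, $D=\sum D_q$ and $\hat h_q=D_q/V_q$. Let $u$ be a weight of the class $\mathcal K$ of~\cite[Section 3.2]{LO}, with limit $\omega$; examples are $u\equiv1$ and the Tarone--Ware weights. The log-rank process and the estimated jumps of its variance are
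\[
LR_q(r)=\frac1{\sqrt n}\sum_{\ell\le r}u(\ell)\Big[D_q(\ell)-\frac{V_q(\ell)D(\ell)}{V(\ell)}\Big],
\]
\[
\hat\phi_q^2=\frac{u^2}{nV^2}\Big[(V-V_q)^2V_q\hat h_q(1-\hat h_q)+V_q^2\sum_{k\ne q}V_k\hat h_k(1-\hat h_k)\Big].
\]
We normalize the statistic of~\cite{LO} as follows:
\begin{equation}\label{stat}
\mathcal C_n=\frac{\sum_{q<J}\sum_r\hat\phi_q^2(r)\,LR_q(r)^2}{\sum_{q<J}\big(\sum_r\hat\phi_q^2(r)\big)^2}.
\end{equation}
Here $r$ runs over the categories with $\min_qV_q(r)>0$. In the limiting expressions it runs over those with $\min_q\theta^q(r)>0$.

Put $\bar\theta=\sum_qb_q\theta^q$ and $\pi_q=b_q\theta^q/\bar\theta$. Let $Z$ be the centered Gaussian sequence in $\mathbb R^{J-1}$ with $Z(0)=0$ and independent increments with covariances
\[
Q_{qk}(\ell)=\omega(\ell)^2\bar\theta(\ell)h(\ell)[1-h(\ell)]\,[\pi_q(\ell)\delta_{qk}-\pi_q(\ell)\pi_k(\ell)].
\]
By~\cite[Theorems 3.1 and 5.1, Proposition 3.1]{LO}, the numerator of~\eqref{stat} converges in law to $\sum_{q<J}\sum_rQ_{qq}(r)Z_q(r)^2$, and $\sum_r\hat\phi^2_q(r)\to\sum_rQ_{qq}(r)$ in probability. We assume the following.

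\medskip
\noindent\textbf{(A)} Either $J=2$, or $C^1,\dots,C^J$ have the same law. Moreover, $Q(\ell)\neq0$ for some $\ell$.
\medskip

Under \textbf{(A)} we have $Q(\ell)=v(\ell)\Sigma$, where
\[
v=\omega^2h(1-h)\,\theta^1\theta^2/\bar\theta,\qquad \Sigma=(b_q\delta_{qk}-b_qb_k)_{q,k<J},
\]
and we set $v=0$ at the remaining categories. The \emph{variance profile} of the model is the probability sequence $p_r=v(r)/\sum_\ell v(\ell)$. We write
\[
t_r=p_1+\dots+p_r,\qquad \mu_p=\sum_rp_r\delta_{t_r},\qquad \|p\|^2=\sum_rp_r^2 .
\]
Let $d=J-1$, and let $\gamma_1,\dots,\gamma_d$ be the eigenvalues of $\Sigma^{1/2}\operatorname{diag}(\Sigma)\Sigma^{1/2}$ divided by their sum $\sum_q\Sigma_{qq}^2$. They depend only on the sample proportions. For independent Brownian motions $B_i$ and a finite nonzero measure $\mu$ on $(0,1]$, put
\begin{equation}\label{defI}
\I(\mu)=\sum_{i=1}^d\gamma_i\int B_i(t)^2\mu(dt),\qquad m(\mu)=\EE\,\I(\mu)=\int t\,\mu(dt).
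\end{equation}
The sequence $Z(r)$ has the law of $(\sum_\ell v(\ell))^{1/2}\Sigma^{1/2}(B_i(t_r))_{i\le d}$. Rotation invariance of Brownian motion therefore gives
\begin{equation}\label{limit}
\mathcal C_n\to\I(\mu_p)\quad\text{in law},\qquad m(\mu_p)=\tfrac12(1+\|p\|^2).
\end{equation}
The continuous counterpart of this limit is $\I(\Leb)$, where $\Leb$ is Lebesgue measure on $(0,1]$. We define the critical value $c_\alpha(\mu)$ by $\PP[\I(\mu)>c_\alpha(\mu)]=\alpha$.

\section{Comparison Theorems for Gaussian Quadratic Functionals}\label{secComp}

\subsection{Ordering of the Spectra}
For finite nonzero measures on $(0,1]$, write $\mu\preceq\nu$ if $\mu((t,1])\le\nu((t,1])$ for all $t\in[0,1)$. Let $\lambda_1(\mu)\ge\lambda_2(\mu)\ge\cdots$ be the eigenvalues of the kernel $s\wedge t$ on $L^2(\mu)$, completed by zeros if necessary. With $\xi_j$ independent standard normal variables, $\int B^2d\mu$ has the law of $\sum_j\lambda_j(\mu)\xi_j^2$. Recall that $\lambda_1(\Leb)=4/\pi^2$.

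\begin{theorem}\label{thSpec}
If $\mu\preceq\nu$, then for every $k\ge1$
\[
0\le\sum_{j=1}^k\lambda_j(\nu)-\sum_{j=1}^k\lambda_j(\mu)\le2\,[m(\nu)-m(\mu)].
\]
\end{theorem}

\subsection{Ordering of the Quantiles}
A \emph{weight sequence} is a nonzero, nonnegative, nonincreasing and summable sequence. Weak majorization $\lambda\prec_w\lambda'$ means that $\sum_{j\le k}\lambda_j\le\sum_{j\le k}\lambda_j'$ for all $k$. Define $z_\alpha(\lambda)$ by
\[
\PP\Big[\sum_j\lambda_j(\xi_j^2-1)>z_\alpha(\lambda)\Big]=\alpha .
\]
The distribution function of this series is continuous, and strictly increasing on its support $[-\sum\lambda_j,\infty)$. Hence $z_\alpha(\lambda)$ is well defined and continuous in $\alpha$, and it converges when the series converges in law.

\begin{theorem}\label{thQuant}
Let $0<\alpha\le e^{-2}$. For all weight sequences,
\begin{equation}\label{schur}
\lambda\prec_w\lambda'\quad\Longrightarrow\quad z_\alpha(\lambda)\le z_\alpha(\lambda').
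\end{equation}
For each $\alpha\in(e^{-2},1)$ the implication fails, even for sequences with two nonzero terms and equal sums.
\end{theorem}

\begin{remark}
Since $\sum\lambda_j\le\sum\lambda'_j$, the uncentered quantiles are ordered as well. Thus $\PP[\sum\lambda_j\xi_j^2>x]\le\PP[\sum\lambda'_j\xi_j^2>x]$ whenever the left side is at most $e^{-2}$. The condition in~\cite{Bakirov,RS} is $x>2\sum\lambda_j'$. When one weight dominates, that condition reaches slightly higher levels, since $\PP[\chi_1^2>2]\approx0.157$. It gives no positive level valid for all sequences.
\end{remark}

The two theorems combine as follows. Here $d\geq1$ is arbitrary, and the $\gamma_i$ in~\eqref{defI} are any positive numbers with sum one.

\begin{theorem}\label{thBM}
If $\mu\preceq\nu$ and $0<\alpha\le e^{-2}$, then
\begin{equation}\label{eqBM}
c_\alpha(\mu)-m(\mu)\ \le\ c_\alpha(\nu)-m(\nu)\ \le\ \Big(1+\frac{2[m(\nu)-m(\mu)]}{\lambda_1(\mu)}\Big)[c_\alpha(\mu)-m(\mu)].
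\end{equation}
For $d=1$ and each $\alpha\in(e^{-2},1)$, the first inequality fails for some $\mu\preceq\nu$.
\end{theorem}

\section{The Cram\'er--von Mises Critical Values}\label{secCVM}

Write $c_\alpha(p)=c_\alpha(\mu_p)$. Let $c^0_\alpha=c_\alpha(\Leb)$ be the continuous critical value, and let $c^1_\alpha=c_\alpha(\delta_1)$ be the upper $\alpha$-quantile of $\sum_i\gamma_i\xi_i^2$. Neither of these two numbers depends on the lifetime law, the censoring or the weight. A profile $p'$ is \emph{coarser} than $p$ if its partial sums belong to $\{0,1,t_1,t_2,\dots\}$. Up to zero terms, this means that $p'$ arises by summing blocks of consecutive terms of $p$.

\begin{theorem}\label{thCVM}
Fix $J\ge2$, the proportions $b_q$, and a level $0<\alpha\le e^{-2}$.
\begin{enumerate}
\item[(a)] If $p'$ is coarser than $p$, then
\[
c_\alpha(p')-c_\alpha(p)\ge\tfrac12\big(\|p'\|^2-\|p\|^2\big),
\]
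and the right side is positive unless $\mu_{p'}=\mu_p$.
\item[(b)] Put $K_\alpha=\frac12+\frac{\pi^2}{4}(c_\alpha^0-\frac12)$. Every profile satisfies
\[
\tfrac12\|p\|^2\le c_\alpha(p)-c_\alpha^0\le K_\alpha\|p\|^2,\qquad c_\alpha(p)\le c^1_\alpha-\tfrac12(1-\|p\|^2).
\]
\item[(c)] The set of values of $c_\alpha(p)$ over all discrete null models satisfying \textbf{(A)} is exactly $(c^0_\alpha,c^1_\alpha]$.
\end{enumerate}
\end{theorem}

Together with~\eqref{limit}, part (b) gives the following.

\begin{corollary}\label{corLevel}
In every discrete null model satisfying \textbf{(A)}, and for $0<\alpha\le e^{-2}$,
\[
\lim_n\PP[\mathcal C_n>c_\alpha^0]>\alpha,\qquad
\lim_n\PP[\mathcal C_n>c_\alpha^0+\tfrac12\|p\|^2]\ge\alpha,\qquad
\lim_n\PP[\mathcal C_n>c_\alpha^1]\le\alpha .
\]
\end{corollary}

The middle inequality concerns the continuous table shifted to the correct mean. For $J=2$ the last inequality is not new. It follows from the theorem of Sz\'ekely and Bakirov~\cite{SB} that a nonnegative quadratic form in centered Gaussian variables, with mean at most one, exceeds the upper $\alpha$-quantile of $\chi_1^2$ with probability at most $\alpha$ when $\alpha\le0.215$.

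\begin{remark}
Some restriction on $\alpha$ is necessary. If $p$ has $N<\infty$ positive terms, then $\PP[\I(\mu_p)\le x]$ is of order $x^{Nd/2}$ as $x\downarrow0$, while $\PP[\I(\Leb)\le x]$ vanishes faster than every power. So $c_\alpha(p)<c_\alpha^0$ for $\alpha$ near one. The constant $e^{-2}$ is optimal in Theorems~\ref{thQuant} and~\ref{thBM}; we do not claim that it is optimal within the smaller class of measures $\mu_p$.
\end{remark}

\begin{remark}
Part (a) concerns the merging of variances. Regrouping the raw observations also changes the factors $h(1-h)$, so the new profile need not be coarser than the old one. Parts (b) and (c) apply however the model arose. For $J\ge3$ with unequal censoring the matrices $Q(\ell)$ need not be proportional, and we make no claim in that case.
\end{remark}

\section{The Two-Sample Test at the Five Percent Level}\label{secNum}

Let $J=2$ and $\alpha=0.05$. The tabulated values are $c^0_\alpha\approx1.656$ and $c^1_\alpha\approx3.841$, so that $K_\alpha\approx3.35$. Up to rounding, every discrete model satisfies
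\[
1.656+0.5\,\|p\|^2\le c_{0.05}(p)\le\min\{1.656+3.35\,\|p\|^2,\ 3.341+0.5\,\|p\|^2\}.
\]
The asymptotic level of the continuous table exceeds $0.05$ by Corollary~\ref{corLevel}. By the theorem of~\cite{SB} just quoted, it is at most $\PP[\chi_1^2>c^0_{0.05}]\approx0.198$. This value is attained when one category carries all the variance.

There is also a consequence for every finite sample. Suppose that the denominator of~\eqref{stat} is positive, and let $\hat p$ be the sequence $\hat\phi_1^2$ normalized to sum one. The estimated covariance operator of~\cite[Section 5]{LO}, divided by that denominator, has entries $(\hat p_r\hat p_k)^{1/2}(\hat t_r\wedge\hat t_k)$. The test of~\cite{LO} therefore rejects exactly when $\mathcal C_n>c_\alpha(\hat p)$. Applying Theorem~\ref{thCVM}(b) to $\hat p$, we obtain for every such data set and every $\alpha\le e^{-2}$
\[
\mathcal C_n>c^1_\alpha\ \Longrightarrow\ \text{the discrete test rejects}\ \Longrightarrow\ \mathcal C_n>c^0_\alpha .
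\]
For the gastric cancer data, \cite[Section 6]{LO} reports a $P$-value of $0.029$ for the discrete test and $0.06$ for a continuous Cram\'er--von Mises test. The continuous table applied to $\mathcal C_n$ must also reject these data at the $5\%$ level. The reported gain is thus due to the choice of statistic and not to the discrete null distribution.

\section{Proof of Theorem~\ref{thSpec}}\label{secP1}

Define $A_\mu:L^2(\Leb)\to L^2(\mu)$ by $A_\mu y(s)=\int_0^sy(t)\,dt$. This operator is Hilbert--Schmidt, its adjoint is $A_\mu^*w(t)=\int_{(t,1]}w\,d\mu$, and $A_\mu A_\mu^*$ has kernel $s\wedge t$. Its singular values are therefore $\sigma_j=\lambda_j(\mu)^{1/2}$.

Fix $k$, and let $l$ be the smaller of $k$ and the rank of $A_\mu$. Choose orthonormal systems $e_1,\dots,e_l$ and $w_1,\dots,w_l$ with
\[
A_\mu e_j=\sigma_jw_j,\qquad \sigma_je_j(t)=\int_{(t,1]}w_j\,d\mu .
\]
Put $g_j(t)=\int_0^te_j$ and $F_\mu=\sum_{j\le l}g_j^2$. Thus $F_\mu(t)$ is the part of the variance of $B(t)$ explained by the first $l$ principal components. We claim that
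\begin{equation}\label{slope}
0\le F_\mu'\le2\quad\text{almost everywhere.}
\end{equation}

Fix $t\in(0,1)$. Let $S_t$ denote multiplication by $\mathbf 1_{(0,t]}-\mathbf 1_{(t,1]}$, which is unitary on both spaces. Then
\[
S_tA_\mu S_ty(s)=A_\mu y(s)-2\,\mathbf 1_{\{s>t\}}\int_0^ty ,
\]
and hence
\[
\langle S_tA_\mu S_te_i,w_j\rangle_{L^2(\mu)}=\sigma_j\,[\delta_{ij}-2g_i(t)e_j(t)],\qquad 1\le i,j\le l.
\]
The determinant of this matrix is $\sigma_1\cdots\sigma_l\,[1-2\sum_jg_j(t)e_j(t)]$. The matrix is a compression of $S_tA_\mu S_t$, which has the same singular values as $A_\mu$. So its $j$th singular value is at most $\sigma_j$, and its determinant is at most $\sigma_1\cdots\sigma_l$ in absolute value. Since $F_\mu'=2\sum_jg_je_j$ almost everywhere, we get $|1-F'_\mu|\le1$, which is~\eqref{slope}.

Write $\Lambda(\mu)=\sum_{j\le k}\lambda_j(\mu)$. By Ky Fan's maximum principle, $\int F_\mu\,d\nu=\sum_{j\le l}\|A_\nu e_j\|^2\le\Lambda(\nu)$, while $\int F_\mu\,d\mu=\Lambda(\mu)$. The same holds with $\mu$ and $\nu$ exchanged. Therefore
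\[
\int F_\mu\,d(\nu-\mu)\le\Lambda(\nu)-\Lambda(\mu)\le\int F_\nu\,d(\nu-\mu).
\]
The function $\Delta(t)=\nu((t,1])-\mu((t,1])$ is nonnegative and has integral $m(\nu)-m(\mu)$. By Fubini's theorem, the outer terms above equal $\int_0^1F_\mu'\Delta\,dt$ and $\int_0^1F_\nu'\Delta\,dt$. The theorem follows from~\eqref{slope}, applied to $\mu$ and to $\nu$. \qed

\section{Proof of Theorem~\ref{thQuant}}\label{secP2}

For $s>0$, let $T_s$ be convolution with the exponential density $k_s(y)=s^{-1}e^{-y/s}$, $y>0$, and let $T_0$ be the identity. Thus $T_sg+sT_sg'=g$.

By a \emph{gamma convolution} we mean here the density $g$ of a finite sum of independent gamma variables with scales $s_j>0$ and shapes $\kappa_j>0$, where $\sum\kappa_j\ge5$. It is positive on $(0,\infty)$ and zero elsewhere. Its Fourier transform is $O(|z|^{-5})$. Hence $g\in C^3(\mathbb R)$, the functions $g,g',g''$ vanish at infinity, and they are continuously differentiable jointly in $x$ and the scales. Differentiating the Laplace transform $\prod_j(1+s_jz)^{-\kappa_j}$ in $s_j$ and in $z$ gives
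\begin{equation}\label{ident}
\frac{\partial g}{\partial s_j}=-\kappa_jT_{s_j}g',\qquad xg(x)=\sum_j\kappa_js_jT_{s_j}g(x).
\end{equation}
The next three lemmas are proved in the Appendix. The empty set counts as an interval.

\begin{lemma}\label{lemBell}
Let $g$ be a gamma convolution. For each $c\ge0$ the set $\{g''<-c\}$ is an interval. There is $M>0$ such that $g'>0$ on $(0,M)$, $g'<0$ on $(M,\infty)$, and $g''(M)<0$.
\end{lemma}

\begin{lemma}\label{lemVD}
Let $w$ be bounded, continuous and zero on $(-\infty,0]$, and suppose that $\{w>c\}$ is an interval for each $c>0$. If $0\le s<t<u$ and both $T_sw(x)$ and $T_uw(x)$ are positive, then
\[
T_tw(x)\ge\min\{T_sw(x),T_uw(x)\}.
\]
\end{lemma}

\begin{lemma}\label{lemConc}
Let $g$ be a gamma convolution with all scales less than one. Put $U_{-1}(x)=e^xg(x)$ and $U_i(x)=\int_0^xU_{i-1}$ for $i\ge0$. Then the ratios $r_i=iU_i/U_{i-1}$ satisfy $r_1+r_3\le2r_2$ on $(0,\infty)$.
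\end{lemma}

Let $G_j=\xi_j^2/2$, a gamma variable of shape $\frac12$ and scale one. Fix $N\ge12$ and $\lambda_3\ge\dots\ge\lambda_N>0$. For $a,b>\lambda_3$ put
\[
Y_0=\sum_{j=3}^N\lambda_jG_j,\qquad Y=aG_1+bG_2+Y_0 .
\]
Let $f_0$ and $f$ be the densities of $Y_0$ and $Y$, and let $H=T_aT_bf$. Then $H$ is a gamma convolution in which the scales $a$ and $b$ carry shape $\frac32$ each, and
\begin{equation}\label{Tab}
T_af=H+bH',\qquad T_bf=H+aH'.
\end{equation}
Let $M=M(a,b)$ be the mode of $H$.

\begin{proposition}\label{propMode}
For all $a,b>\lambda_3$ we have $\PP[Y>M]\ge e^{-2}$.
\end{proposition}

\begin{proof}
Put $P(a,b)=\PP[Y>M]$. We show that $P$ does not increase when $a$ and $b$ are first averaged and then sent to infinity together. Define
\[
\eta(s)=-\frac{T_sH''(M)}{H(M)},\qquad s\ge0 .
\]
By Lemma~\ref{lemBell}, $\eta(0)>0$. The identities $T_sH+sT_sH'=H$ and $T_sH'+sT_sH''=H'$, evaluated at $M$, give
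\begin{equation}\label{eta}
s^2\eta(s)=1-\frac{T_sH(M)}{H(M)}>0,\qquad s>0.
\end{equation}
Apply the implicit function theorem to $H'(M)=0$. By~\eqref{ident}, $\partial_aM=\frac32\eta(a)/\eta(0)$. Also $\partial_a\PP[Y>x]=\frac12T_af(x)$ for fixed $x$, and $T_af(M)=H(M)$ by~\eqref{Tab}. The same computation applies to $b$, so
\begin{equation}\label{dP}
\partial_aP=\frac{H(M)}2-\frac{3f(M)}{2}\,\frac{\eta(a)}{\eta(0)},\qquad
\partial_bP=\frac{H(M)}2-\frac{3f(M)}{2}\,\frac{\eta(b)}{\eta(0)} .
\end{equation}

\emph{Step 1: averaging.} Let $a>b$, and denote by $s_j\le a$ and $\kappa_j$ the scales and shapes of $H$. Evaluate at $M$ the second identity of~\eqref{ident} for $H$, and also its second derivative. Since $H'(M)=0$, this gives
\[
M=\sum_j\kappa_js_j\frac{T_{s_j}H(M)}{H(M)}<\sum_j\kappa_js_j,\qquad M\eta(0)=\sum_j\kappa_js_j\eta(s_j).
\]
Hence $\eta(s_j)<\eta(0)$ for some $j$. By Lemma~\ref{lemBell} and~\eqref{eta}, we may apply Lemma~\ref{lemVD} to $w=-H''$, and we obtain
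\[
\eta(s)\ge\min\{\eta(0),\eta(a)\},\qquad 0\le s\le a .
\]
Taking $s=s_j$ shows that the minimum is $\eta(a)$. Taking $s=b$ then gives $\eta(b)\ge\eta(a)$. By~\eqref{dP}, $(\partial_a-\partial_b)P\ge0$ whenever $a>b>\lambda_3$. As $P$ is symmetric, it follows that
\begin{equation}\label{avg}
P(a,b)\ge P\Big(\frac{a+b}2,\frac{a+b}2\Big).
\end{equation}

\emph{Step 2: the diagonal.} By~\eqref{dP},
\[
\frac d{da}P(a,a)=H(M)-3f(M)\frac{\eta(a)}{\eta(0)} .
\]
The sign of this expression is unchanged when all scales are multiplied by one constant, so we may compute it with $a=b=1>\lambda_3$. Take $g=f_0$ in Lemma~\ref{lemConc}. Since $G_1+G_2$ is standard exponential,
\[
f=e^{-x}U_0,\qquad H=e^{-x}U_2,\qquad T_1H=e^{-x}U_3 .
\]
At $x=M$ the condition $H'=0$ reads $U_1=U_2$, that is, $r_2=2$. At this point we also have $H''=e^{-M}(U_0-U_1)$. Together with~\eqref{eta}, this yields
\[
\frac{H(M)}{f(M)}=r_1,\qquad \eta(0)=1-\frac1{r_1},\qquad 3\eta(1)=3-r_3 .
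\]
In particular $r_1>1$. Lemma~\ref{lemConc} now gives
\[
H(M)-3f(M)\frac{\eta(1)}{\eta(0)}=H(M)\,\frac{r_1+r_3-4}{r_1-1}\le0 .
\]
So $a\mapsto P(a,a)$ is nonincreasing on $(\lambda_3,\infty)$.

\emph{Step 3: the limit.} Let $a=b\to\infty$. Then $Y/a$ converges to a standard exponential variable. The function $aH(ax)$ is the convolution of the Lipschitz density $\frac12x_+^2e^{-x}$ with the law of $Y_0/a$, so it converges uniformly to that density. The limit vanishes at infinity and has its unique maximum at $2$. Hence $M/a\to2$ and $P(a,a)\to e^{-2}$. Step 2 and~\eqref{avg} complete the proof.
\end{proof}

\noindent\emph{Proof of Theorem~\ref{thQuant}.} First let $\alpha<e^{-2}$ and $\lambda_1>\dots>\lambda_N>0$ with $N\ge12$, the other terms being zero. Take $a=\lambda_1$ and $b=\lambda_2$. Let $c$ be the upper $\alpha$-quantile of $Y$, and put $\varphi(s)=T_sf(c)/f(c)>0$. We have $z_\alpha(\lambda)=2c-\sum\lambda_j$, so implicit differentiation and~\eqref{ident} give
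\begin{equation}\label{grad}
\frac{\partial z_\alpha}{\partial\lambda_j}=\varphi(\lambda_j)-1 .
\end{equation}
By Proposition~\ref{propMode}, $c>M$. Therefore $H'(c)<0$, and~\eqref{Tab} gives $\varphi(\lambda_1)>\varphi(\lambda_2)$.

The density $f$ is unimodal by Lemma~\ref{lemBell}. For $0\le s<t\le\lambda_2$, Lemma~\ref{lemVD} then gives $\varphi(t)\ge\min\{\varphi(s),\varphi(\lambda_1)\}$. The choice $t=\lambda_2$ shows that this minimum is $\varphi(s)$. Thus $\varphi$ is nondecreasing on $[0,\lambda_2]$, and
\[
\varphi(\lambda_1)\ge\varphi(\lambda_2)\ge\dots\ge\varphi(\lambda_N)\ge\varphi(0)=1.
\]
Set $\lambda_{N+1}=0$. By~\eqref{grad} and summation by parts, the derivative of $z_\alpha$ in a direction $y\in\mathbb R^N$ is
\[
\sum_{k=1}^N[\varphi(\lambda_k)-\varphi(\lambda_{k+1})]\,(y_1+\dots+y_k).
\]
It is nonnegative if all partial sums of $y$ are. The strictly decreasing positive vectors form a convex set, so integration along the segment from $\lambda$ to $\lambda'$ proves~\eqref{schur} for such vectors.

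For general $\lambda\prec_w\lambda'$, apply this to $(\lambda_j+2^{-j}/N)_{j\le N}$ and $(\lambda'_j+2^{-j}/N)_{j\le N}$, and let $N\to\infty$. The series converge in $L^2$, hence so do their quantiles. Continuity in $\alpha$ gives the case $\alpha=e^{-2}$.

For the last assertion, let $\lambda^\varepsilon=(\frac{1+\varepsilon}2,\frac{1-\varepsilon}2)$. In polar coordinates, $\sum\lambda_j^\varepsilon\xi_j^2$ has the law of $E(1+\varepsilon\cos\Theta)$, where $E$ is standard exponential and $\Theta$ is an independent uniform angle. Its tail at $x>0$ is
\begin{equation}\label{polar}
\EE\exp\Big(-\frac{x}{1+\varepsilon\cos\Theta}\Big)=e^{-x}\Big[1+\frac{x(x-2)}4\varepsilon^2+O(\varepsilon^3)\Big].
\end{equation}
So $z_\alpha(\lambda^\varepsilon)$ is analytic near $\varepsilon=0$ and, with $x=\log(1/\alpha)$, equals $x-1+\frac14x(x-2)\varepsilon^2+O(\varepsilon^3)$. If $e^{-2}<\alpha<1$, then $0<x<2$, and
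\begin{equation}\label{wrong}
\frac{d}{d\varepsilon}z_\alpha(\lambda^\varepsilon)<0\quad\text{for all small }\varepsilon>0 .
\end{equation}
Since $\lambda^0\prec_w\lambda^\varepsilon$, the implication~\eqref{schur} fails. \qed

\section{Proof of Theorem~\ref{thBM}}\label{secP3}

Let $\beta(\mu)$ be the nonincreasing rearrangement of the array $(\gamma_i\lambda_j(\mu))_{i,j}$. Then $c_\alpha(\mu)-m(\mu)=z_\alpha(\beta(\mu))$, and
\[
\sum_{j\le k}\beta_j(\mu)=\max_{k_1+\dots+k_d=k}\ \sum_{i=1}^d\gamma_i\sum_{j\le k_i}\lambda_j(\mu).
\]
Put $L=1+2[m(\nu)-m(\mu)]/\lambda_1(\mu)$. Every nonempty partial sum of $\lambda(\mu)$ is at least $\lambda_1(\mu)$, so Theorem~\ref{thSpec} gives $\lambda(\mu)\prec_w\lambda(\nu)\prec_wL\lambda(\mu)$. By the last display, $\beta(\mu)\prec_w\beta(\nu)\prec_wL\beta(\mu)$. Theorem~\ref{thQuant} and the homogeneity of $z_\alpha$ give~\eqref{eqBM}.

Now let $d=1$ and $\alpha>e^{-2}$, and fix $\varepsilon\in(0,1)$ as in~\eqref{wrong}. Let $\mu_0=\frac12\varepsilon^{-2}\delta_{\varepsilon^2}+\frac12\delta_1$. The variables
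\[
\xi_1=\frac{B(\varepsilon^2)/\varepsilon+B(1)}{\sqrt{2(1+\varepsilon)}},\qquad
\xi_2=\frac{B(\varepsilon^2)/\varepsilon-B(1)}{\sqrt{2(1-\varepsilon)}}
\]
are independent standard normal, and $\int B^2d\mu_0=\lambda_1^\varepsilon\xi_1^2+\lambda_2^\varepsilon\xi_2^2$. For $\varepsilon^2\le t\le1$ we can write $B(t)=\sum_{j\le3}g_j(t)\xi_j$, with a third independent standard normal variable $\xi_3$ depending on $t$, where
\[
g_1(t)^2=\frac{(\varepsilon+t)^2}{2(1+\varepsilon)},\qquad g_2(t)^2=\frac{(\varepsilon-t)^2}{2(1-\varepsilon)} .
\]
Put $\lambda^\varepsilon_3=0$. The three numbers $\lambda_j^\varepsilon$ are distinct, so $\lambda_j(\mu_0+\tau\delta_t)=\lambda_j^\varepsilon+\tau g_j(t)^2+O(\tau^2)$ as $\tau\downarrow0$.

The function $z_\alpha$ of three weights is $C^1$ near $(\lambda^\varepsilon_1,\lambda^\varepsilon_2,0)$. To see this, condition on $\xi_3$ and differentiate under the expectation: by the polar representation used in~\eqref{polar}, the tail of the first two terms is Lipschitz, with bounded partial derivatives that are continuous off $x=0$. At the base point $\partial_3z_\alpha=0$, because $\EE(\xi_3^2-1)=0$. Hence the right derivative at $\tau=0$ of $c_\alpha(\mu_0+\tau\delta_t)-m(\mu_0+\tau\delta_t)$ is
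\[
\Psi(t)=g_1(t)^2\,\partial_1z_\alpha+g_2(t)^2\,\partial_2z_\alpha .
\]
By~\eqref{wrong}, $\Psi'(\varepsilon^2)=\varepsilon(\partial_1z_\alpha-\partial_2z_\alpha)<0$. Choose $t>\varepsilon^2$ with $\Psi(t)<\Psi(\varepsilon^2)$. For small $\tau>0$, the measures $\mu_0+\tau\delta_{\varepsilon^2}\preceq\mu_0+\tau\delta_t$ violate the first inequality in~\eqref{eqBM}. \qed

\section{Proof of Theorem~\ref{thCVM}}\label{secP4}

For $0<t<1$ put $\lceil t\rceil_p=\min\{t_r:t_r\ge t\}$. The measure $\mu_p$ is the image of $\Leb$ under this map. If $p'$ is coarser than $p$, then $t\le\lceil t\rceil_p\le\lceil t\rceil_{p'}\le1$. Therefore
\[
\Leb\preceq\mu_p\preceq\mu_{p'}\preceq\delta_1 .
\]
The means of these measures are $\frac12$, $\frac12(1+\|p\|^2)$, $\frac12(1+\|p'\|^2)$ and $1$. Two ordered measures with the same mean coincide. The first inequality of~\eqref{eqBM} thus gives (a), the lower bound in (b), and the bound involving $c^1_\alpha$. The second inequality of~\eqref{eqBM}, with $\mu=\Leb$ and $\nu=\mu_p$, reads
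\[
c_\alpha(p)-\tfrac12(1+\|p\|^2)\le\Big(1+\frac{\pi^2}4\|p\|^2\Big)\big(c^0_\alpha-\tfrac12\big).
\]
This is the remaining bound in (b).

By (b), all critical values lie in $(c_\alpha^0,c_\alpha^1]$. On the simplex of profiles supported by $\{1,\dots,N\}$, the function $c_\alpha(p)$ is continuous, because Brownian paths are. It equals $c^1_\alpha$ at a vertex and is at most $c^0_\alpha+K_\alpha/N$ at the center. So finitely supported profiles give every value in $(c_\alpha^0,c_\alpha^1]$.

It remains to realize each such profile by a model. Take $u\equiv1$, $C^q\equiv N+1$ and $h(N+1)=1$. The common function $\theta=\theta^q$ then satisfies $\theta(1)=1$ and $\theta(\ell+1)=\theta(\ell)[1-h(\ell)]$. For $\ell\le N$, choose successively $h(\ell)\in[0,\frac12]$ with
\[
\theta(\ell)h(\ell)[1-h(\ell)]=p_\ell/8 .
\]
This is possible: the earlier steps give $\theta(j)h(j)\le p_j/4$ for $j<\ell$, so $\theta(\ell)\ge\frac34$ and $p_\ell/(8\theta(\ell))\le\frac16<\frac14$. The resulting model has $v=p/8$, which proves (c). \qed

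\section{Appendix}

\subsection{Proof of Lemma~\ref{lemBell}}

We use the following case of Kwa\'snicki's theorem~\cite[Corollary 1.2]{Kw}. Let $g$ be the density of an infinitely divisible law whose L\'evy measure has a density $\nu$ on $(0,\infty)$, and no mass elsewhere, with $x\nu(x)$ completely monotone. Then the $n$th derivative of the convolution of $g$ with any Gaussian density changes sign exactly $n$ times. For a gamma convolution, $x\nu(x)=\sum_j\kappa_je^{-x/s_j}$. Letting the Gaussian variance tend to zero, we conclude that the bounded continuous function $g'''$ changes sign at most three times.

Suppose that $x_1<x_2<x_3$, that $g''(x_1)$ and $g''(x_3)$ are less than $-c$, and that $g''(x_2)\ge-c$. Then $x_1>0$. Since $g(0)=g'(0)=0<g(x_1)$, there is $x_0\in(0,x_1)$ with $g''(x_0)>0$. Also $g''(0)=g''(\infty)=0$. By the mean value theorem, $g'''$ takes the signs $+,-,+,-,+$ in the five successive intervals determined by $0,x_0,x_1,x_2,x_3,\infty$. This contradiction proves the first assertion.

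In particular, $\{g''<0\}$ is an open interval $(x_-,x_+)$. Since $g$ is positive on $(0,\infty)$ and $g(0)=g'(0)=g(\infty)=0$, this interval is nonempty and $0<x_-<x_+<\infty$. On $[0,x_-]$ the function $g$ is convex, so $g'(x)\ge g(x)/x>0$ for $0<x\le x_-$. On $[x_+,\infty)$ it is convex, positive and tends to zero, so $g'<0$. In between, $g''<0$. Hence $g'$ has exactly one positive zero $M$, and $M\in(x_-,x_+)$. \qed

\subsection{Proof of Lemma~\ref{lemVD}}

This is an instance of the variation-diminishing property of the exponential kernel; we give the short argument. Let $0<c<\min\{T_sw(x),T_uw(x)\}$. By continuity in $s$ we may assume $s>0$. The set $\{y\ge0:w(x-y)>c\}$ is an interval with endpoints $0\le y_1<y_2\le x$.

The ratio $k_s/k_t$ is a decreasing exponential function and $k_u/k_t$ is an increasing one. So there are $A,A'>0$ such that $(Ak_s+A'k_u)/k_t$ equals one at both $y_1$ and $y_2$. This function is convex. Hence $k_t-Ak_s-A'k_u$ is nonnegative on $[y_1,y_2]$ and nonpositive elsewhere, and the same is true of $w(x-y)-c$. Integrating their product over $y>0$ gives
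\[
T_tw(x)-c\ge A\,[T_sw(x)-c]+A'\,[T_uw(x)-c]>0 .
\]
Since $c$ was arbitrary, the lemma follows. \qed

\subsection{Proof of Lemma~\ref{lemConc}}

We start from the second identity in~\eqref{ident}, which is the integral equation used in the study of self-decomposable densities; see~\cite{SY}. Put $\rho(y)=\sum_j\kappa_je^{-(1/s_j-1)y}$ for $y\ge0$. This function is positive and decreasing, and $\rho'$ is bounded. Multiplying the identity by $e^x$ gives $xU_{-1}=\rho*U_{-1}$. Repeated integration yields
\begin{equation}\label{rec}
xU_{i-1}(x)=iU_i(x)+\int_0^x\rho(y)U_{i-1}(x-y)\,dy,\qquad i\ge0 .
\end{equation}
For $i\ge0$ and $0<y<x$, put
\[
\psi_i=\frac{U_{i-1}}{U_i}=(\log U_i)',\qquad R_i(x,y)=\frac{U_i(x-y)}{U_i(x)}=\exp\Big(-\int_{x-y}^x\psi_i\Big)\in(0,1].
\]
Dividing~\eqref{rec}, with $i+1$ in place of $i$, by $U_i(x)$ gives
\begin{equation}\label{ri}
r_{i+1}(x)=x-\int_0^x\rho(y)R_i(x,y)\,dy .
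\end{equation}
Integrating by parts in~\eqref{rec} and dividing by $U_i(x)$ gives
\begin{equation}\label{psi}
x\psi_i(x)=i+\rho(0)-\int_0^x|\rho'(y)|\,R_i(x,y)\,dy .
\end{equation}

Let $\zeta=2\psi_1-\psi_0-\psi_2$. By~\eqref{psi}, the function $x\zeta(x)$ is bounded and
\[
x\zeta(x)=\int_0^x|\rho'(y)|\,(R_0+R_2-2R_1)(x,y)\,dy .
\]
The inequality $e^z\ge1+z$, applied to $R_0/R_1$ and to $R_2/R_1$, gives
\begin{equation}\label{tangent}
(R_0+R_2-2R_1)(x,y)\ge R_1(x,y)\int_{x-y}^x\zeta(t)\,dt .
\end{equation}
Write $\zeta^-=\max\{-\zeta,0\}$. Since $R_1\le1$, the last two displays imply
\[
x\zeta^-(x)\le\|\rho'\|_\infty\int_0^x\!\int_{x-y}^x\zeta^-(t)\,dt\,dy=\|\rho'\|_\infty\int_0^xt\,\zeta^-(t)\,dt .
\]
By Gronwall's lemma, $\zeta^-=0$. Then~\eqref{tangent} gives $R_0+R_2\ge2R_1$, and~\eqref{ri} gives $r_1+r_3\le2r_2$. \qed

\end{document}
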